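# The minimax price of linear aggregation without sample splitting for linear learning methods and bounded noisy outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Nyström approximants depend linearly on the outputs, and it has been proposed to combine them linearly on the sample from which they were built. We determine the price of this reuse of data in the random design setting. Suppose that the outputs lie in $[-1,1]$, and that the noise has conditional variance at least $\sigma^2$ and conditional fourth moment at most $L^4\sigma^4$, where $\sigma$ and $L$ are known. For any $\ell$ learning methods that are affine in the outputs, we construct an estimator whose expected risk exceeds that of their best fixed linear combination, trained on all $n$ observations, by at most $CL^{16}\ell/(\sigma^2n)$. Nothing is assumed about the input distribution, the smoothness of the target, the stability of the methods or their Gram matrix. For $\ell\ge2$ and $\sigma\le1/2$ we exhibit methods for which no estimator can guarantee a remainder below $\frac1{76}\min\{1,\ell/(\sigma^2n)\}$. Thus, for fixed $L$, the order is exact in $\ell$, $n$ and $\sigma$, and the worst-case price grows as the noise decreases. The upper bound extends to ranking if $n$ further unlabeled inputs are available. The estimator is recomputed for each new input, and its cost is not subquadratic.

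## 1. Introduction

A regularized Nyström approximant [19, 16, 13] depends on a regularization scheme, a regularization parameter and a subsample size. Good choices depend on the unknown smoothness of the target function, so one usually computes several approximants. Following [3, 11], Myleiko, Pereverzyev Jr. and Solodky [16] proposed to use a linear combination of all of them, fitted on the same training sample.

Their Theorem 2 states that this combination is as accurate as the best one, up to a term of order $n^{-1/2}$, provided that the Gram matrix of the approximants is well-conditioned. The proviso is serious, because two accurate approximants are nearly equal and make that matrix nearly singular. This leaves a basic question. Can any procedure match the best linear combination of $\ell$ approximants that have already used all the data, and with what remainder?

For $\ell$ functions that do not depend on the sample, the optimal remainder in the squared error is of order $\ell/n$ [20]. For bounded outputs it is attained under any distribution by the estimator of Forster and Warmuth [6]. Recent results on aggregation of fixed functions can be found in [15, 8, 18]. To apply this theory to trained approximants, one holds out $k$ observations. The remainder is then of order $\ell/k$, and the comparison is with approximants trained on only $n-k$ observations.

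Aggregation without such splitting has been studied for affine estimators when the design is fixed and the error is measured at the design points [12, 5, 4, 1]; see also the recent paper [17]. For prediction at new inputs the usual tool is stacking, which fits the weights to leave-one-out predictions [21, 2]. Asymptotic guarantees for it are known for nonnegative weights [7], and for bounded weights in a linear model of proportional dimension [14]. We are not aware of a published bound with a remainder of order $1/n$ for the out-of-sample risk, unrestricted weights and general linear methods.

We show that for outputs in $[-1,1]$, and noise with variance at least $\sigma^2$ and fourth moment of order $\sigma^4$, the minimax remainder over families of $\ell\ge2$ linear methods is of order

$$\min\Big\{1,\ \frac{\ell}{\sigma^2n}\Big\},\qquad 0<\sigma\le\tfrac12 .$$

At a fixed noise level this is the classical order $\ell/n$, with no logarithmic factor and no conditioning assumption. The factor $\sigma^{-2}$ has no counterpart for fixed functions. The reason for it is that noise penalizes unstable combinations: the weaker the noise, the more unstable the best combination can be, and the harder it is to identify.

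From [6] we take the idea of treating the new input symmetrically with the training inputs, and from stacking the use of leave-one-out residuals. One auxiliary matrix is obtained by the determinant argument of Kiefer and Wolfowitz [9]. The new ingredients are a data-dependent penalty that costs nothing in expectation, and a rule for filling in the missing output at the new input.

Section 2 states the problem and reduces it to the prediction of one coordinate of a random vector from the others. Section 3 contains the aggregator, the upper bound and its consequences for Nyström subsampling and ranking. The lower bound is proved in Section 4.

## 2. Problem Settings

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be drawn independently from a probability measure $\rho$ on $X\times[-1,1]$, where $X$ is a Borel subset of a Euclidean space. We denote by $\rho_X$ the marginal, by $f_\rho(x)=\mathbb E[y|x]$ the regression function, and by $\|\cdot\|_\rho$ the norm of $L_2(X,\rho_X)$. For $0<\sigma\le1$ and $L\ge1$, the class $\mathcal P(\sigma,L)$ consists of all $\rho$ such that, for almost all $x$,

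$$\mathbb E\big[(y-f_\rho(x))^2\,|\,x\big]\ge\sigma^2,\qquad \mathbb E\big[(y-f_\rho(x))^4\,|\,x\big]\le L^4\sigma^4 .$$

The law of the noise is unknown and may depend on $x$. For $L=2/\sigma$ the second condition is automatic. Throughout, $C$ stands for an absolute constant whose value may change.

**Definition 1.** *A learning method is called linear if its approximant has the form*

$$f_{\mathbf z}(x)=w_0+\sum_{i=1}^nw_iy_i ,$$

*where $w_0,\dots,w_n$ are measurable functions of $x,x_1,\dots,x_n$ and, possibly, of a random seed independent of the data.*

Our main examples are the Nyström approximants for regression and ranking [16, formula (12)],

$$g_\alpha(P_{\mathbf z^\nu}S_{\mathbf z}^*S_{\mathbf z}P_{\mathbf z^\nu})P_{\mathbf z^\nu}S_{\mathbf z}^*\mathbf Y,\qquad g_\alpha(P_{\mathbf z^\nu}S_{\mathbf z}^*S_{\mathbf z}P_{\mathbf z^\nu})P_{\mathbf z^\nu}S_{\mathbf z}^*\mathbf{DY}. \tag{1}$$

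Here $g_\alpha$ is a regularization scheme, $S_{\mathbf z}$ is the sampling operator, $\mathbf Y$ is the vector of outputs and $\mathbf D$ is the centering matrix. The projector $P_{\mathbf z^\nu}$ corresponds to a subsample chosen uniformly or by leverage scores. Definition 1 also covers nearest neighbors, local polynomials and minimum norm interpolation.

Given linear methods $f^1_{\mathbf z},\dots,f^\ell_{\mathbf z}$, put $f^c_{\mathbf z}=\sum_jc_jf^j_{\mathbf z}$. The *remainder* of an estimator $\tilde f_{\mathbf z}$ is

$$\mathcal R(\tilde f,\rho)=\mathbb E\|\tilde f_{\mathbf z}-f_\rho\|_\rho^2-\inf_{c\in\mathbb R^\ell}\mathbb E\|f^c_{\mathbf z}-f_\rho\|_\rho^2 .$$

**Remark 1.** The aggregator of [16] minimizes the training error of $f^c_{\mathbf z}$. Without a bound on the inverse Gram matrix, its remainder need not be $O(1/n)$, even for $\ell=1$. Let $X=\mathbb N$ with the Kronecker kernel, let $\rho_X(k)$ be proportional to $k^{-2}$, and let the outputs be independent fair signs. Then $f_\rho=0$ and the best weight is zero. The Tikhonov approximant with $\alpha=n^{-1/2}$ is $f_{\mathbf z}(k)=(n_k+\sqrt n)^{-1}\sum_{x_i=k}y_i$, where $n_k$ counts the inputs equal to $k$. Its smoothing matrix lies between $0$ and $I$, so the fitted weight is at least one unless $f_{\mathbf z}=0$. Each $k\le n^{1/4}$ contributes at least $1/(Cn)$ to the risk, so the remainder is at least $n^{-3/4}/C$.

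We now pass to a finite-dimensional problem. Put $N=n+1$, insert the new input at a uniformly random position among the training inputs, and renumber the inputs as $x_1,\dots,x_N$. From now on $y\in[-1,1]^N$ is the vector of all their outputs, one of which is unobserved.

If method $j$ is trained on all pairs except the $i$-th, its value at $x_i$ is $(B_jy+b_j)_i$. The matrix $B_j$ has zero diagonal, and $B_j,b_j$ are determined by the inputs and the seed. We write

$$B_c=\sum_jc_jB_j,\quad b_c=\sum_jc_jb_j,\quad p_c(y)=B_cy+b_c,\quad r_c(y)=y-p_c(y),\quad R_c=I-B_c .$$

Suppose that for each $i$ we have a prediction $\hat y_i$ that uses the inputs, the seed and all outputs except $y_i$. Define $\tilde f_{\mathbf z}(x)$ as the prediction at the position of the new input $x$. The $N$ pairs are independent, identically distributed and independent of this position. Hence

$$\mathbb E\|\tilde f_{\mathbf z}-f_\rho\|_\rho^2-\mathbb E\|f^c_{\mathbf z}-f_\rho\|_\rho^2=\frac1N\Big(\mathbb E\|y-\hat y\|^2-\mathbb E\|r_c(y)\|^2\Big). \tag{2}$$

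Here $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. For $A\succeq0$ we put $|v|_A^2=\langle v,Av\rangle$ and $|R|_A^2=\operatorname{tr}(R^TAR)$. The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$.

## 3. Aggregation on the training sample

Until the proof of Theorem 1, the inputs and the seed are fixed. Let $E_1,\dots,E_m$, $m\le\ell$, be a Frobenius orthonormal basis of $\mathcal B=\{B_c:c\in\mathbb R^\ell\}$, and put

$$\Gamma_i=\sum_kE_ke_ie_i^TE_k^T,\qquad \Gamma=\sum_i\Gamma_i=\sum_kE_kE_k^T .$$

Then $\operatorname{tr}\Gamma=m$, and the Cauchy–Schwarz inequality gives

$$|\langle v,Be_i\rangle|\le|v|_{\Gamma_i}\|B\|,\qquad B\in\mathcal B. \tag{3}$$

**Proposition 1.** *There is a matrix $0\preceq Q\preceq I$ such that, with $M=I-Q$,*

$$\operatorname{tr}Q\le2\ell,\qquad M^{1/2}\Gamma M^{1/2}\preceq Q. \tag{4}$$

*Moreover, $|\cdot|_Q$ is a norm on $\mathcal B$, and a basis $A_1,\dots,A_m$ of $\mathcal B$ that is orthonormal in this norm satisfies*

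$$\sum_kM^{1/2}A_kA_k^TM^{1/2}\preceq I. \tag{5}$$

*Proof.* Put $Q_0=\Gamma(I+\Gamma)^{-1}$. The range of every $B\in\mathcal B$ lies in that of $\Gamma$, so $|\cdot|_Q$ is a norm on $\mathcal B$ whenever $Q\succeq Q_0$. Let $Q$ maximize the concave function

$$\log\det\big[\operatorname{tr}(E_k^TQE_{k'})\big]_{k,k'}-\operatorname{tr}Q$$

over $Q_0\preceq Q\preceq I$. We take the maximizer of least norm, which makes the choice measurable.

With $\Gamma_Q=\sum_kA_kA_k^T$, the derivative in a direction $Z$ is $\operatorname{tr}(Z\Gamma_Q)-\operatorname{tr}Z$. It is nonpositive for feasible directions. For a unit vector $v$ the direction $M^{1/2}vv^TM^{1/2}$ is feasible, and this gives (5). The direction $Q_0-Q$ gives

$$\operatorname{tr}Q\le\operatorname{tr}Q_0+\operatorname{tr}(Q\Gamma_Q)\le2m .$$

Finally, $M\preceq(I+\Gamma)^{-1}$ means that $(I+\Gamma)^{1/2}M^{1/2}$ is a contraction. Hence $M+M^{1/2}\Gamma M^{1/2}\preceq I$. □

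Since $M$ and $Q$ commute, (4) implies

$$|Mv|_\Gamma\le|v|_{MQ}\le\min\{|v|_Q,|v|_M\}. \tag{6}$$

The construction below depends on $c$ only through $(B_c,Mb_c)$. We therefore identify coefficient vectors for which these pairs coincide. On the resulting space, of dimension at most $\ell$, the map

$$J_yd=\big(M^{1/2}p_d(y),\ \sigma B_d\big)\in\mathbb R^N\oplus\mathbb R^{N\times N}$$

is injective for every $y$. Put $G_y[d]=\|J_yd\|^2$, and let $\mathsf P_y$ be the orthogonal projector onto the range of $J_y$. For $v\in\mathbb R^N$ write $\tilde v=(M^{1/2}v,0)$. Define a linear map $a_y$ and symmetric matrices $\Theta_y,\Omega_y$ by

$$J_ya_y(v)=\mathsf P_y\tilde v,\qquad |v|_{\Theta_y}=\|\mathsf P_y\tilde v\|,\qquad \Omega_y=Q+\Theta_y .$$

Then $0\preceq\Theta_y\preceq M$ and $\Omega_y\preceq I$. The properties of orthogonal projectors give

$$\Theta_yv=Mp_{a_y(v)}(y),\qquad |\langle Mv,p_d(y)\rangle|\le|v|_{\Theta_y}G_y[d]^{1/2}, \tag{7}$$

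$$|v|_{\Theta_y}^2=G_y[a_y(v)]=\max_d\big(2\langle Mv,p_d(y)\rangle-G_y[d]\big). \tag{8}$$

The next statement controls changes of $\Theta_y$ under perturbations of any size.

**Proposition 2.** *For every $y$ there is a bilinear map $D_y:\mathbb R^N\times\mathbb R^N\to\mathbb R^{N+m}$ such that, for all $v$ and $h$,*

$$\|(\Theta_{y+h}-\Theta_y)v\|\le\|D_y(v,h)\|,\qquad |v|_{\Theta_{y+h}}\le|v|_{\Theta_y}+\|D_y(v,h)\|,$$

$$\sum_i\|D_y(v,e_i)\|^2\le3\sigma^{-2}|v|_{\Omega_y}^2 .$$

*Proof.* Let $a=a_y(v)$ and $w=M(v-p_a(y))$, and put

$$D_y(v,h)=\Big(B_ah,\ \sigma^{-1}\big(\langle E_kh,w\rangle\big)_{k=1}^m\Big).$$

With $y'=y+h$ we have the orthogonal decomposition

$$(\mathsf P_{y'}-\mathsf P_y)\tilde v=\mathsf P_{y'}(I-\mathsf P_y)\tilde v-(I-\mathsf P_{y'})(J_y-J_{y'})a .$$

The second term has norm at most $\|B_ah\|$. For the first one, note that for every $d$

$$\langle J_{y'}d,(I-\mathsf P_y)\tilde v\rangle=\langle(J_{y'}-J_y)d,(I-\mathsf P_y)\tilde v\rangle=\langle B_dh,w\rangle ,$$

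while $\|J_{y'}d\|\ge\sigma\|B_d\|$. So its squared norm is at most $\sigma^{-2}\sum_k\langle E_kh,w\rangle^2$. Thus $\|(\mathsf P_{y'}-\mathsf P_y)\tilde v\|\le\|D_y(v,h)\|$, which implies the first two claims.

The sum in the third claim equals $\|B_a\|^2+\sigma^{-2}|w|_\Gamma^2$. By (8) and (6), $\sigma\|B_a\|\le|v|_{\Theta_y}$ and

$$|w|_\Gamma\le|v|_Q+|p_a(y)|_M\le|v|_Q+|v|_{\Theta_y}\le\sqrt2\,|v|_{\Omega_y}.\qquad\square$$

Applying $D_y$ column by column, we see that Proposition 2 also holds with a matrix $R$ in place of $v$.

We can now describe the aggregator. Put $\tau=(416L^6)^{-1}$ and

$$\Psi_y(c)=|r_c(y)|_M^2+\tau\sigma^2|R_c|_{\Omega_y}^2 .$$

This is a quadratic function of $c$. Its quadratic part

$$H_y[d]=|p_d(y)|_M^2+\tau\sigma^2|B_d|_{\Omega_y}^2$$

is positive definite by Proposition 1. Hence $\Psi_y$ has a unique minimizer $\hat c(y)$, which is continuous in $y$.

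To predict $y_i$, let $y^t$ denote $y$ with its $i$-th coordinate replaced by $t$. We choose $t\in[-1,1]$ such that, with $c'=\hat c(y^t)$,

$$|Mr_{c'}(y^t)|_{\Gamma_i}\le|Mr_{c'}(y^{t'})|_{\Gamma_i}\qquad\text{for all }t'\in[-1,1]. \tag{9}$$

Such a $t$ exists. Indeed, the square of the right-hand side is convex in $t'$, and its derivative $\chi(t)$ at $t'=t$ is continuous in $t$. We take the least $t$ with $\chi(t)\ge0$, or $t=1$ if there is none. The prediction is

$$\hat y_i=\operatorname{clip}\big(t-(Mr_{c'}(y^t))_i\big), \tag{10}$$

where clip is the projection onto $[-1,1]$. It does not use $y_i$, so it defines an estimator $\tilde f_{\mathbf z}$ as in Section 2.

**Theorem 1.** *For any $\ell$ linear methods, any $n\ge1$ and any $\rho\in\mathcal P(\sigma,L)$, the aggregator (10), constructed with these values of $\sigma$ and $L$, satisfies*

$$\mathbb E\|\tilde f_{\mathbf z}-f_\rho\|_\rho^2\le\inf_{c\in\mathbb R^\ell}\mathbb E\Big\|\sum_{j=1}^\ell c_jf^j_{\mathbf z}-f_\rho\Big\|_\rho^2+\min\Big\{4,\ CL^{16}\frac{\ell}{\sigma^2n}\Big\}.$$

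The proof rests on three lemmas. The first holds for every vector of outputs. We identify quadratic forms with their matrices and put $\mathcal N_y=\operatorname{tr}(H_y^{-1}G_y)$.

**Lemma 1.** *For every $y\in[-1,1]^N$,*

$$\|y-\hat y\|^2\le\min_c\Psi_y(c)+\frac{C(\ell+\mathcal N_y)}{\tau\sigma^2}.$$

*Proof.* On pairs consisting of a vector and a matrix, define the Euclidean seminorms

$$\|(v,A)\|_i^2=\sigma^{-2}|Mv|_{\Gamma_i}^2+|Ae_i|_{\Omega_y}^2+\sigma^2\|D_y(A,e_i)\|^2 .$$

By (6) and Proposition 2,

$$\sum_i\|(v,A)\|_i^2\le\frac4{\tau\sigma^2}\Big(|v|_{MQ}^2+\tau\sigma^2|A|_{\Omega_y}^2\Big). \tag{11}$$

Let $c=\hat c(y)$, $r=r_c(y)$, $R=R_c$ and $\kappa_i=\|(r,R)\|_i$. Since $M-M^2=MQ$, (11) yields

$$\sum_i\kappa_i^2\le\frac{4g}{\tau\sigma^2},\qquad g:=\Psi_y(c)-\|Mr\|^2 . \tag{12}$$

We measure changes of coefficients in the Euclidean norm

$$\|d\|_*=\sup\{H_y[d,u]:G_y[u]\le1\},$$

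where $H_y[\cdot,\cdot]$ is the associated bilinear form. The matrix of $\|\cdot\|_*^2$ is $H_yG_y^{-1}H_y$, so a basis $\{d_k\}$ that is orthonormal in this norm satisfies $\sum_kH_y[d_k]=\mathcal N_y$. Put

$$\mu_i^2=\sum_k\|(p_{d_k}(y),B_{d_k})\|_i^2,\qquad \nu_i^2=\sum_k(Mp_{d_k}(y))_i^2 .$$

Then $\|(p_d(y),B_d)\|_i\le\mu_i\|d\|_*$ and $|(Mp_d(y))_i|\le\nu_i\|d\|_*$ for all $d$. From (11) and the definition of $H_y$,

$$\sum_i\mu_i^2\le\frac{4\mathcal N_y}{\tau\sigma^2},\qquad\sum_i\nu_i^2\le\mathcal N_y . \tag{13}$$

Now fix $i$, and let $t,c'$ be as in (9). Write $y'=y^t=y+se_i$, where $|s|\le2$. Put

$$d=c'-c,\qquad r'=r_{c'}(y)=r-p_d(y),\qquad R'=R-B_d,\qquad \kappa_i'=\|(r',R')\|_i .$$

The normal equations for $c$ and $c'$ say that, for all $u$,

$$\langle Mr',p_u(y)\rangle+\tau\sigma^2\operatorname{tr}(B_u^T\Omega_yR')=-H_y[d,u],$$

$$\langle Mr_{c'}(y'),p_u(y')\rangle+\tau\sigma^2\operatorname{tr}(B_u^T\Omega_{y'}R')=0 .$$

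Subtracting the first from the second, we obtain

$$H_y[d,u]=s\langle MR'e_i,p_u(y)\rangle+s\langle Mr_{c'}(y'),B_ue_i\rangle+\tau\sigma^2\operatorname{tr}\big(B_u^T(\Theta_{y'}-\Theta_y)R'\big).$$

Let $G_y[u]\le1$, so that $\|B_u\|\le\sigma^{-1}$. By (7), the first term is at most $2|R'e_i|_{\Omega_y}$. By (3), and by (9) with $t'=y_i$, the second is at most $2\sigma^{-1}|Mr'|_{\Gamma_i}$. By Proposition 2, the third is at most $2\sigma\|D_y(R',e_i)\|$. Therefore

$$\|d\|_*\le4\kappa_i',\qquad \kappa_i'\le\kappa_i+\mu_i\|d\|_*\le\kappa_i+4\mu_i\kappa_i' .$$

Suppose first that $\mu_i\le1/8$. Then $\kappa_i'\le2\kappa_i$ and $\|d\|_*\le8\kappa_i$. Since $R'_{ii}=1$, the argument of clip in (10) equals

$$y_i-(Mr)_i+(Mp_d(y))_i+s(QR')_{ii}.$$

Here $|(QR')_{ii}|\le Q_{ii}^{1/2}|R'e_i|_Q\le Q_{ii}^{1/2}\kappa_i'$. The function $a\mapsto(y_i-\operatorname{clip}a)^2$ is $4$-Lipschitz and does not exceed $(y_i-a)^2$. Hence

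$$(y_i-\hat y_i)^2\le(Mr)_i^2+4\big(8\nu_i+4Q_{ii}^{1/2}\big)\kappa_i .$$

If instead $\mu_i>1/8$, we simply use $(y_i-\hat y_i)^2\le4\le256\mu_i^2$.

Summing over $i$ and using (4), (12), (13), we get

$$\|y-\hat y\|^2\le\|Mr\|^2+C\sqrt{\frac{g(\ell+\mathcal N_y)}{\tau\sigma^2}}+\frac{C\mathcal N_y}{\tau\sigma^2}\le\|Mr\|^2+g+\frac{C(\ell+\mathcal N_y)}{\tau\sigma^2}.$$

It remains to recall that $\|Mr\|^2+g=\min_c\Psi_y(c)$. □

In the next two lemmas $\rho\in\mathcal P(\sigma,L)$, and expectations are conditional on the inputs and the seed. Thus $y=\bar y+\xi$, where $\bar y_i=f_\rho(x_i)$. The $\xi_i$ are independent and centered, with variances $\sigma_i^2\in[\sigma^2,L^2\sigma^2]$.

The variables $\xi_i^2-\sigma_i^2$ and $\xi_i\xi_k$, $i<k$, are mutually orthogonal and have second moments at most $L^4\sigma^4$. So for any vectors $u_{ik}$,

$$\mathbb E\Big\|\sum_{i,k}(\xi_i\xi_k-\mathbb E\xi_i\xi_k)u_{ik}\Big\|^2\le2L^4\sigma^4\sum_{i,k}\|u_{ik}\|^2 . \tag{14}$$

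The following bound takes the place of a conditioning assumption.

**Lemma 2.** $\ \mathbb E\,\mathcal N_y\le9L^4\ell/\tau$.

*Proof.* For a nonnegative quadratic form $F$ in $d$, write $\operatorname{Tr}F=\operatorname{tr}(H_y^{-1}F)$. We have $H_y[d]\ge|p_d(y)|_M^2$ and $H_y[d]\ge\tau\sigma^2|B_d|_Q^2$. Composition with a contraction does not increase a Hilbert–Schmidt norm. Hence, for any vector $v$ and any nonnegative quadratic form $F_0$ on $\mathcal B$,

$$\operatorname{Tr}\,\langle M^{1/2}p_d(y),v\rangle^2\le\|v\|^2,\qquad \operatorname{Tr}F_0(B_d)\le\frac1{\tau\sigma^2}\sum_kF_0(A_k). \tag{15}$$

Let $\Pi$ be the orthogonal projector onto the space of all vectors $M^{1/2}p_d(\bar y)$, which has dimension at most $\ell$. With $U=(I-\Pi)M^{1/2}$,

$$G_y[d]\le H_y[d]+\sigma^2|B_d|_Q^2+\sigma^2\|\Pi M^{1/2}B_d\|^2+\sigma^2\|UB_d\|^2 .$$

The first term contributes at most $\ell$ to $\mathcal N_y$. By (15) and (5), the second and third contribute at most $\ell/\tau$ each.

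For the last term, let $V=\operatorname{diag}(\sigma_i^2)$. Choose a basis $\{Z_j\}$ of $U\mathcal B$ that is orthonormal for $\langle Z,Z'\rangle_V=\operatorname{tr}(ZVZ'^T)$. It has at most $\ell$ elements, and $\mathbb E\|Z_j\xi\|^2=1$, $\|Z_j\|\le\sigma^{-1}$. Consider the centered variables

$$\zeta_j(B)=\langle UB\xi,Z_j\xi\rangle-\langle UB,Z_j\rangle_V .$$

Since $Up_d(y)=UB_d\xi$,

$$\sigma^2\|UB_d\|^2\le\sum_j\langle UB_d,Z_j\rangle_V^2\le2\sum_j\langle Up_d(y),Z_j\xi\rangle^2+2\sum_j\zeta_j(B_d)^2 .$$

By (15), the contribution of this form is at most

$$2\sum_j\|Z_j\xi\|^2+\frac2{\tau\sigma^2}\sum_{j,k}\zeta_j(A_k)^2 .$$

From (14) and (5),

$$\sum_k\mathbb E\,\zeta_j(A_k)^2\le2L^4\sigma^4\sum_k\|A_k^TU^TZ_j\|^2\le2L^4\sigma^4\|Z_j\|^2\le2L^4\sigma^2 .$$

Altogether, $\mathbb E\,\mathcal N_y\le3\ell+(2+4L^4)\ell/\tau\le9L^4\ell/\tau$. □

The last lemma shows that the noise pays for the penalty in $\Psi_y$.

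**Lemma 3.** *For every fixed $c\in\mathbb R^\ell$,* $\ \mathbb E\min_u\Psi_y(u)\le\mathbb E\|r_c(y)\|^2$.

*Proof.* Write $R=R_c$ and $r=r_c(y)=\bar r+R\xi$. Since $\Omega_y\preceq I$ and $2\tau\le1$,

$$\Psi_y(c+d)\le|r|_M^2-2\langle Mr,p_d(y)\rangle+G_y[d]+2\tau\sigma^2|R|_{\Omega_y}^2 .$$

Minimizing over $d$ by means of (8), we find

$$\min_u\Psi_y(u)\le\|r\|^2-|r|_{\Omega_y}^2+2\tau\sigma^2|R|_{\Omega_y}^2 .$$

Put $\Lambda=\mathbb E|r|_{\Omega_y}^2$. By the choice of $\tau$, it suffices to prove

$$\sigma^2\,\mathbb E|R|_{\Omega_y}^2\le208L^6\Lambda . \tag{16}$$

Proposition 2 at the point $\bar y$ gives

$$\mathbb E|R|_{\Omega_y}^2\le2|R|_{\Omega_{\bar y}}^2+2\sum_i\sigma_i^2\|D_{\bar y}(R,e_i)\|^2\le8L^2\big(|R|_Q^2+|R|_{\Theta_{\bar y}}^2\big). \tag{17}$$

Since $Q$ does not depend on $\xi$, we also have

$$|\bar r|_Q^2+\sigma^2|R|_Q^2\le\mathbb E|r|_Q^2\le\Lambda . \tag{18}$$

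To estimate $|R|_{\Theta_{\bar y}}$, put $d_i=a_{\bar y}(Re_i)$, $d=\sum_i\xi_id_i$ and

$$T=\mathbb E\,G_{\bar y}[d]=\sum_i\sigma_i^2|Re_i|_{\Theta_{\bar y}}^2 .$$

Then $\sigma^2|R|_{\Theta_{\bar y}}^2\le T$ and $\sigma^2\sum_i\sigma_i^2\|B_{d_i}\|^2\le T$. By (7),

$$T=\mathbb E\langle r,\Theta_{\bar y}R\xi\rangle=\mathbb E\langle Mr,p_d(\bar y)\rangle=I_1-I_2,$$

where $I_1=\mathbb E\langle Mr,p_d(y)\rangle$ and $I_2=\mathbb E\langle Mr,B_d\xi\rangle$.

We start with $I_1$. The random vector

$$M^{1/2}B_d\xi=\sum_{i,k}\xi_i\xi_kM^{1/2}B_{d_k}e_i$$

has total variance at most $2L^4T$ by (14). By (3) and (4), the inner product of its mean with a unit vector $v$ is at most

$$\sum_i\sigma_i^2|M^{1/2}v|_{\Gamma_i}\|B_{d_i}\|\le\Big(\sum_i\sigma_i^4\|B_{d_i}\|^2\Big)^{1/2}\le L\sqrt T .$$

Hence $\mathbb E|B_d\xi|_M^2\le3L^4T$. As $G_y[d]^{1/2}\le G_{\bar y}[d]^{1/2}+|B_d\xi|_M$, we get $\mathbb E\,G_y[d]\le9L^4T$. Then (7) gives $|I_1|\le3L^2\sqrt{T\Lambda}$.

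For $I_2$, expand $B_d=\sum_k\beta_kE_k$. The $\beta_k$ are centered and $\mathbb E\sum_k\beta_k^2\le T/\sigma^2$. Therefore

$$I_2^2\le\frac T{\sigma^2}\sum_k\operatorname{Var}\langle Mr,E_k\xi\rangle\le\frac T{\sigma^2}\Big(2L^2\sigma^2|M\bar r|_\Gamma^2+4L^4\sigma^4|MR|_\Gamma^2\Big)\le4L^4T\Lambda ,$$

where we used (14), then (6) and (18).

Thus $T\le5L^2\sqrt{T\Lambda}$, that is, $T\le25L^4\Lambda$. Together with (17) and (18), this proves (16). □

*Proof of Theorem 1.* By Lemmas 1–3, conditionally on the inputs and the seed, for every $c$

$$\mathbb E\|y-\hat y\|^2\le\mathbb E\|r_c(y)\|^2+\frac{CL^4\ell}{\tau^2\sigma^2}.$$

We integrate this inequality, apply (2) and substitute the value of $\tau$. The bound $4$ holds because $|\tilde f_{\mathbf z}|\le1$ and $|f_\rho|\le1$. □

Taking $L=2/\sigma$, we see that a known lower bound on the conditional variance alone gives a remainder $C(\sigma)\ell/n$. Theorem 1 applies to any collection of approximants (1), with different kernels, schemes, parameters and subsample sizes, and it needs no source condition.

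**Remark 2.** Unrestricted weights raise the qualification. Take Tikhonov approximants (1) with a common subsample and distinct parameters $\alpha_1,\dots,\alpha_\ell$. For a nonempty index set $\mathcal J$, partial fractions give

$$\prod_{j\in\mathcal J}\frac{\alpha_j}{\alpha_j+t}=1-t\sum_{j\in\mathcal J}\frac{c_j}{\alpha_j+t},$$

with $c_j$ depending only on the parameters. The left-hand side is the residual function of a nonstationary iterated Tikhonov scheme of qualification $|\mathcal J|$. So the aggregator competes with all these schemes at once. For deterministic ill-posed problems, the qualification of aggregation is studied in [10].

We turn to ranking. For the magnitude-preserving least squares loss, the excess risk is [16, Section 4]

$$\mathcal E^{\rm rank}(f)-\mathcal E^{\rm rank}(f_\rho)=2\operatorname{Var}_{\rho_X}(f-f_\rho).$$

**Corollary 1.** *Under the conditions of Theorem 1, suppose that $n$ further independent unlabeled inputs $x_1',\dots,x_n'$ from $\rho_X$ are available. Then there is an estimator with*

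$$\mathbb E\,\mathcal E^{\rm rank}(\tilde f_{\mathbf z})\le\inf_{c\in\mathbb R^\ell}\mathbb E\,\mathcal E^{\rm rank}(f^c_{\mathbf z})+CL^{16}\frac\ell{\sigma^2n}.$$

*Proof.* Regard the unlabeled inputs as part of the seed. Apply Theorem 1 to the linear methods $f^j_{\mathbf z}-n^{-1}\sum_kf^j_{\mathbf z}(x_k')$ and the constant $1$.

Put $V_c=\mathbb E\operatorname{Var}_{\rho_X}(f^c_{\mathbf z}-f_\rho)$. The combination with coefficients $c$ and $\int f_\rho\,d\rho_X$ has expected squared error

$$V_c+n^{-1}\mathbb E\operatorname{Var}_{\rho_X}(f^c_{\mathbf z})\le V_c+(2V_c+2)/n .$$

Since $V_0\le1$, only those $c$ with $V_c\le1$ matter in the infimum, and for them the last term is at most $4/n$. It remains to use $\operatorname{Var}_{\rho_X}(\tilde f_{\mathbf z}-f_\rho)\le\|\tilde f_{\mathbf z}-f_\rho\|_\rho^2$. □

## 4. Optimality of the remainder

In this section we show that the dependence on $\ell$, $n$ and $\sigma$ in Theorem 1 cannot be improved. The bound applies to all estimators, whether or not they use the given methods.

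**Theorem 2.** *Let $\ell\ge2$, $n\ge1$ and $0<\sigma\le1/2$. There are $\ell$ linear methods on $X=\mathbb R^{n+2}$ such that every estimator, possibly randomized, satisfies*

$$\sup_{\rho\in\mathcal P(\sigma,1)}\mathcal R(\tilde f,\rho)\ge\frac1{76}\min\Big\{1,\frac\ell{\sigma^2n}\Big\}.$$

*Proof.* For $a\in\mathbb R^N$ define $\rho_a$ as follows. Take independently a standard Gaussian vector $w\in\mathbb R^N$ and symmetric random variables $h\in\{\pm1/2\}$ and $\xi\in\{\pm\sigma\}$. Put

$$x=(s,w),\qquad s=h+\langle a,w\rangle,\qquad y=h+\xi .$$

Then $\rho_a\in\mathcal P(\sigma,1)$, and $f_{\rho_a}(x)=s-\langle a,w\rangle=h$ almost surely.

Give the new input the index $N$. Let $W$ be the matrix with rows $w_1,\dots,w_N$, and denote its columns by $W_1,\dots,W_N$. It is almost surely invertible, and the vectors $\mathbf s=(s_i)$ and $\mathbf h=(h_i)$ satisfy $\mathbf s=\mathbf h+Wa$.

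First we bound the risk of an arbitrary estimator. Let $a$ be centered Gaussian with covariance $A^2I$, and condition on $W$, $h_1,\dots,h_n$ and $\xi_1,\dots,\xi_n$. The only remaining observation is $\mathbf s$. Its laws for $h_N=1/2$ and $h_N=-1/2$ are Gaussian with covariance $A^2WW^T$, and their means differ by $e_N$. Their total variation distance $\delta_A$ tends to zero almost surely as $A\to\infty$.

Since $(t-\frac12)^2+(t+\frac12)^2\ge\frac12$ for all $t$, any prediction of $h_N$ has mean squared error at least $\frac14(1-\mathbb E\delta_A)$. By dominated convergence,

$$\sup_a\mathbb E\|\tilde f_{\mathbf z}-f_{\rho_a}\|_{\rho_a}^2\ge\frac14 . \tag{19}$$

Now we define the methods. Let $k=\min\{\ell-1,n\}$, and let $P$ be the orthogonal projector onto the orthogonal complement of $W_{k+1},\dots,W_N$. Put $q=P_{NN}$, $\lambda=(q+4\sigma^2)^{-1}$ and

$$f^j_{\mathbf z}(x_N)=\lambda(PW_j)_N\quad(j\le k),\qquad f^{k+1}_{\mathbf z}(x_N)=\lambda\Big((P\mathbf s)_N-\sum_{i\le n}P_{Ni}y_i\Big).$$

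Any remaining methods are zero. All the methods are linear and do not depend on $a$. Under $\rho_a$,

$$f^{k+1}_{\mathbf z}(x_N)-\sum_{j\le k}a_jf^j_{\mathbf z}(x_N)=\lambda\Big(qh_N-\sum_{i\le n}P_{Ni}\xi_i\Big).$$

Since $\sum_{i\le n}P_{Ni}^2\le q$, the mean squared error of this combination, given $W$, is at most

$$\frac{(1-\lambda q)^2}4+\lambda^2\sigma^2q=\frac14-\frac q{4(q+4\sigma^2)} . \tag{20}$$

The range of $P$ is a uniformly distributed subspace of dimension $k$. Thus $\mathbb Eq=k/N$ and $\mathbb Eq^2=k(k+2)/(N(N+2))\le3k^2/N^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac q{q+4\sigma^2}\ge\frac{(\mathbb Eq)^2}{\mathbb Eq^2+4\sigma^2\mathbb Eq}\ge\frac k{3k+4\sigma^2N}.$$

Comparing (19) and (20), we obtain

$$\sup_a\mathcal R(\tilde f,\rho_a)\ge\frac k{12k+16\sigma^2N}.$$

If $k=n$, the right-hand side is at least $1/20$. Otherwise $k\ge\ell/2$, and it is at least $(12+64\sigma^2n/\ell)^{-1}$. The claim follows in both cases. □

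Since $\mathcal P(\sigma,1)\subset\mathcal P(\sigma,L)$, the two theorems together determine the minimax remainder.

**Corollary 2.** *For $\ell\ge2$, $n\ge1$, $0<\sigma\le1/2$ and $L\ge1$,*

$$\frac1{76}\min\Big\{1,\frac\ell{\sigma^2n}\Big\}\le\sup_{X,\,f^1,\dots,f^\ell}\ \inf_{\tilde f}\ \sup_{\rho\in\mathcal P(\sigma,L)}\mathcal R(\tilde f,\rho)\le CL^{16}\min\Big\{1,\frac\ell{\sigma^2n}\Big\},$$

*where the first supremum is over all input spaces and all families of $\ell$ linear methods.*

**Remark 3.** Neither the presence of noise nor the linearity of the methods can be dropped from Theorem 1. If $\sigma=0$ and $\ell=2$, the combination in the proof of Theorem 2 has zero error, so (19) gives a remainder of at least $1/4$ for every $n$. If $0<\sigma<1/2$, a nonlinear method can recover $h_i=\frac12\operatorname{sign}y_i$ and then act as in the noiseless case. The remainder is again at least $1/4$.

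**Remark 4.** Several questions are left open. Theorem 1 is a bound in expectation, and we do not obtain a bound with high confidence. The power of $L$ has not been optimized. The methods in Theorem 2 are specially constructed, so the factor $\sigma^{-2}$ may be avoidable for particular families such as (1). Finally, the aggregator works with $N\times N$ matrices for each new input. We do not know whether the remainder of Theorem 1 can be attained for the approximants (1) at subquadratic cost.
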